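\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf R}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Cf}{\mathcal F}
\newcommand{\Cg}{\mathcal G}
\newcommand{\Ch}{\mathcal H}
\newcommand{\Cm}{\mathcal M}
\newcommand{\Co}{\mathcal O}
\newcommand{\Cr}{\mathcal R}
\newcommand{\Cz}{\mathcal Z}
\newcommand{\Fv}{\mathfrak v}
\newcommand{\Fg}{\mathfrak g}
\newcommand{\dist}{\operatorname{dist}}

\title{The shapes reachable by finitely many\\ approximate normal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sturm's shape Newton method deforms a domain by a fixed number of approximate normal functions, whose centres and directions travel with the boundary. We ask which shapes such updates can produce, when neither the number of functions nor the width of the kernel is ever changed.

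For control points on a small piece of the boundary, we prove that the reachable shapes are dense, in the Courant metric, among all images of the initial domain under the Micheletti group if and only if the normal lines through the control points do not lie in a hyperplane. This holds for all Wendland kernels of class $C^2$ and, more generally, for compactly supported radial $C^2$ kernels whose profile has negative slope.

Hence two functions suffice for every planar domain. In $\R^d$ the least number is $\lfloor d/2\rfloor+1$ for a generic domain and $d$ for a ball.
\end{abstract}

\section*{Introduction}
A numerical method for minimising a shape function $J(\Omega)$ has only finitely many deformations at its disposal in each iteration. In the Newton method of Sturm \cite{St} these are the \emph{approximate normal functions}
\[
\Fv^i(y)=\phi(|y-x_i|/\sigma)\,\nu(x_i),\qquad i=1,\dots,n .
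\]
Here the $x_i$ are control points on $\partial\Omega$, $\nu$ is the outward normal and $\phi$ is a compactly supported profile. The domain is replaced by $(\Id+g)(\Omega)$ with $g$ in the span of the $\Fv^i$. The control points and their normals are carried along and define the next basis.

Our purpose is to determine the set of shapes on which this discretisation operates. One might expect a family with about $n$ parameters, which fills the space of shapes only as $n\to\infty$. We show instead that the set is already dense for very small $n$. In the plane, two neighbouring control points bring any bounded $C^1$ domain arbitrarily close, in the $C^1$ sense, to any of its images under the Micheletti group. The kernel may be much narrower than the domain, or much wider than the details of the target. In $\R^d$ the only obstruction for neighbouring control points is that their normal lines may lie in a hyperplane (Theorem~\ref{thm:main}). This yields the sharp generic number $\lfloor d/2\rfloor+1$ (Corollary~\ref{cor:number}).

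The proof rests on the compact support of the kernel. When two supports barely overlap, the control points do not influence each other, yet their deformations fail to commute on a tiny lens. We show that the control points can carry out every rigid motion, and that they can leave every other point behind. It follows that the lens deformation can be reproduced anywhere, and it then serves as a mollifier.

The approximation result closest to our setting is due to Paganini and Sturm \cite[Theorem 2.21]{PS}. It concerns a related basis on a fixed boundary and requires the control points to become dense. Finitely many kernel fields that travel with a shape also appear in the diffeons of Younes \cite{Y}, the lifted shape spaces of Arguill\`ere \cite{A} and the deformation modules of Gris, Durrleman and Trouv\'e \cite{GDT}. We adopt their view of such a family as a control system. We know of no earlier density theorem for the shapes generated by a fixed number of these fields.

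Much is known about vector fields that are fixed in space. Agrachev and Caponigro \cite{AC} and Arguill\`ere and Tr\'elat \cite{AT} treat infinite dimensional families, and Agrachev and Sarychev \cite{AS} treat finite families with a sufficiently rich Lie algebra. Grong and Vega-Molino \cite{GV} steer any finite set of landmarks with two fields. Jiang and Chen \cite{JC} construct two fields whose flows generate a dense subgroup of the identity component of the diffeomorphism group of a compact homogeneous space; see also DeTurck \cite{DT} for spheres. In these constructions the generators are analytic and are designed for the purpose. Ours are prescribed by a numerical method and depend on the current shape. They have compact support and are only of class $C^2$, so that long Lie brackets are not available.

\paragraph*{Structure of the paper}\mbox{}\\
Section 1 defines the reachable shapes and replaces the discrete updates by flows.

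Section 2 determines where the control points and their normals can go.

Section 3 identifies the deformations that remain when the control points return to their initial state.

Section 4 contains the density theorem and its consequences.

\section{Reachable shapes and their basic properties}
We first fix the objects under study and collect the tools that are used throughout. The dimension is $d\ge2$.

\subsection{Transformations and shapes}
The Micheletti group $\Cf$ consists of the bijections $F$ of $\R^d$ for which $F-\Id$ and $F^{-1}-\Id$ are bounded and have bounded, uniformly continuous derivatives. For a bounded $C^1$ domain $\omega$ put
\[
\Cz(\omega)=\{F(\omega):F\in\Cf\},\qquad \Cg_\omega=\{F\in\Cf:F(\omega)=\omega\}.
\]
The set $\Cz(\omega)\cong\Cf/\Cg_\omega$ carries the Courant metric. Only its topology matters here: $\Omega_m\to\Omega$ if and only if $\Omega_m=F_m(\Omega)$ with $F_m\in\Cf$ and $\|F_m-\Id\|_{C^1}\to0$; see \cite[Chapter 3]{DZ} and \cite[Section 1]{St}.

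We write $\Cf_c$ for the subgroup of those $F$ for which $F-\Id$ has compact support. With the distance $\|F-G\|_{C^1}$ it is a topological group, and $\Cf_c^0$ is the path component of $\Id$. Rigid motions are always orientation preserving.

\subsection{Approximate normal functions}
The width $\sigma$ is fixed, and we choose the unit of length so that $\sigma=1$.

\begin{assumption}\label{ass}
The function $K(y)=\phi(|y|)$ is of class $C^2$. Moreover $\phi(0)=1$, $\phi'<0$ on $(0,1)$ and $\phi=0$ on $[1,\infty)$.
\end{assumption}

This is in force throughout. It covers the profile $\phi(r)=(1-r)_+^4(4r+1)$ used in \cite{St}.

A \emph{marker} is a pair $(x_i,\nu_i)\in\R^d\times S^{d-1}$. A \emph{configuration} $q$ is an $n$-tuple of markers with distinct positions, and $Q$ is the manifold of configurations. A diffeomorphism $F$ acts on $Q$ as it does on boundary points and normals:
\[
x_i\mapsto F(x_i),\qquad \nu_i\mapsto \partial F(x_i)^{-\top}\nu_i\,/\,|\partial F(x_i)^{-\top}\nu_i| .
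\]
The following symbols always refer to the current configuration:
\[
K_i=K(\cdot-x_i),\qquad \Fv^i=K_i\nu_i,\qquad \ell_i=x_i+\R\nu_i,
\]
\[
B_i=\{y:|y-x_i|<1\},\qquad U_i=\{y:\dist(y,\ell_i)<1\}.
\]
Let $A(q)$ be the affine hull of the lines $\ell_i$. Its direction space $W(q)$ is spanned by the columns of the $d\times(2n-1)$ matrix
\begin{equation}\label{eq:matrix}
(\nu_1,\dots,\nu_n,\;x_2-x_1,\dots,x_n-x_1).
\end{equation}
We call $q$ \emph{spanning} if $A(q)=\R^d$. If also $d=2n-1$, the \emph{sign} of $q$ is the sign of the determinant of \eqref{eq:matrix}. For $d<2n-1$ all conditions on signs are void.

\begin{definition}
Let $\mathcal X=\{x_1,\dots,x_n\}\subset\partial\omega$, let $q$ consist of these points and their outward normals, and let $\epsilon\in(0,1)$. The set $\Cr_\epsilon(\omega,\mathcal X)$ of \emph{reachable shapes} consists of all $F_k(\omega)$, $k\ge0$, where
\begin{equation}\label{eq:iteration}
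F_0=\Id,\qquad F_{k+1}=(\Id+g_k)\circ F_k,\qquad \|g_k\|_{C^1}\le\epsilon,
\end{equation}
and $g_k$ is a linear combination of the functions $\Fv^1,\dots,\Fv^n$ of the configuration $F_kq$.
\end{definition}

This is the update of \cite[Section 4]{St}, with the coefficients left free.

\subsection{Slides and moves}
The \emph{slide} of marker $i$ by $t\in\R$ is the $C^2$ diffeomorphism $\Phi_t$ defined by
\begin{equation}\label{eq:slide}
\partial_t\Phi_t(y)=K(\Phi_t(y)-x_i-t\nu_i)\,\nu_i,\qquad\Phi_0=\Id .
\end{equation}
Since $K(0)=1$ and $\nabla K(0)=0$, it takes marker $i$ to $(x_i+t\nu_i,\nu_i)$. During the slide, a point $y$ and a covector $p$ at $y$ evolve by
\begin{equation}\label{eq:ode}
\dot y=K_i(y)\,\nu_i,\qquad \dot p=-(p\cdot\nu_i)\nabla K_i(y).
\end{equation}
This applies in particular to the other markers, whose normals are obtained by normalising $p$. Thus $q\mapsto\Phi_tq$ is the flow of a complete $C^1$ vector field $\xi_i$ on $Q$.

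A \emph{move} from $q$ is a finite composition of slides, each starting from the configuration left by its predecessor. Let $\Cm(q)$ be the set of these moves and $\overline\Cm(q)$ its closure in $\Cf_c$. The \emph{orbit} of $q$ is $\Co(q)=\{Fq:F\in\Cm(q)\}$. Moves are reversible, and $\Cm(gq)=g\,\Cm(q)g^{-1}$ for every rigid motion $g$. A move with given indices and times depends continuously on $q$. Consequently
\begin{equation}\label{eq:compose}
F\in\overline\Cm(q),\quad G\in\overline\Cm(Fq)\quad\Longrightarrow\quad G\circ F\in\overline\Cm(q).
\end{equation}

\begin{lemma}\label{lem:euler}
Let $q$ consist of some points of $\mathcal X$ and their outward normals. For every $F\in\overline\Cm(q)$ the shape $F(\omega)$ lies in the closure of $\Cr_\epsilon(\omega,\mathcal X)$.
\end{lemma}
\begin{proof}
The step $g=h\Fv^i$ takes marker $i$ exactly to $(x_i+h\nu_i,\nu_i)$. Hence $m$ such steps with $h=t/m$ form the Euler scheme for \eqref{eq:slide}, and their Jacobians form the Euler scheme for the variational equation. They converge to $\Phi_t$ in $C^1$, uniformly in the starting configuration. So every move is a limit of iterates \eqref{eq:iteration}.
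\end{proof}

\begin{lemma}\label{lem:invariants}
\begin{itemize}
\item[(i)] If $F$ is a move from $q$ or an iterate \eqref{eq:iteration}, then $F-\Id$ takes values in $W(q)$. Moves preserve $A(q)$ and the sign of $q$.
\item[(ii)] Let $n=2$, $d=3$ and $\nu_1\cdot\nu_2\ne0$. Moves preserve the sign of $\nu_1\cdot\nu_2$ and the number
\[
\Lambda(q)=\frac{\det(x_2-x_1,\nu_1,\nu_2)}{(1-K(x_2-x_1))\;\nu_1\cdot\nu_2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) A combination $g$ of the $\Fv^i$ takes values in $W(q)$, and for $y\in A(q)$ the matrix $\partial g(y)^\top$ maps into $W(q)$. So the positions stay in $A(q)$ and the normals stay in $W(q)$. By reversibility, moves cannot shrink $A(q)$. In particular the determinant of \eqref{eq:matrix} cannot pass through zero.

(ii) By symmetry it suffices to slide marker 1. Let $z=x_2-x_1$ and let $p$ be the unnormalised normal of marker 2. Then $\dot z=-(1-K(z))\nu_1$ and $\dot p=-(p\cdot\nu_1)\nabla K(z)$. Differentiation shows that $(1-K(z))\,p\cdot\nu_1$ is constant. So is $\det(z,\nu_1,p)$, because $\nabla K(z)$ is parallel to $z$.
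\end{proof}

\subsection{The orbit theorem}
We use the theorem of Sussmann \cite{Su} and Stefan \cite{Ste}. Stefan's version covers the class $C^1$.

\begin{theorem}\label{thm:orbit}
Consider a family of complete $C^1$ vector fields on a manifold, and let $\mathcal P$ be the group generated by their flows. Let $E_z$ be the span of the vectors $(P_*V)(z)$, where $P\in\mathcal P$ and $V$ belongs to the family. Then the orbit $\mathcal Pz$ is an immersed $C^1$ submanifold with tangent space $E_z$ at $z$. A neighbourhood of $z$ in the orbit is parametrised by
\[
(t_1,\dots,t_m)\mapsto\theta^m_{t_m}\circ\dots\circ\theta^1_{t_1}(z),
\]
where the $\theta^j$ are $\mathcal P$-conjugates of flows of the family.
\end{theorem}

A covector at $z$ is \emph{conormal} if it annihilates $E_z$. The group $\mathcal P$ carries conormal covectors to conormal covectors. We note two consequences of the theorem.
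\begin{itemize}
\item[(O1)] A smooth vector field that lies in $E$ on an open set is tangent to the orbits there. Hence its local flow preserves $E$, and the bracket of two such fields lies in $E$.
\item[(O2)] For the family $\{\xi_i\}$, every $q'$ near $q$ in the manifold $\Co(q)$ equals $F_{q'}q$ for a move $F_{q'}$. This move depends continuously on $q'$, is supported in a fixed ball, and satisfies $F_q=\Id$.
\end{itemize}

\section{Structure of the orbits of the control points}
In this section $n\ge2$, and $E_q$ is the tangent space of $\Co(q)$. We compute it for configurations in which the markers can be brought into contact one pair at a time.

\subsection{Standard configurations and passes}
\begin{definition}
Markers $i$ and $k$ are \emph{linked} if $\dist(\ell_i,\ell_k)<1$ and $\nu_i\cdot\nu_k\neq0$. A configuration is \emph{standard} if no two of its lines are parallel, the graph of links is connected, and $x_k\notin\overline{U_i}$ for all $i\ne k$.
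\end{definition}

Standard configurations form an open set. In such a configuration, one marker can slide along its entire line without affecting the others. Hence the orbit depends only on the oriented lines, and we may place the markers as far out as we like.

Suppose that marker $i$ travels with unit speed in the direction $e=\pm\nu_i$. A point $y$ keeps its distance $\rho(y)$ from $\ell_i$, and $\zeta=(y-x_i)\cdot e$ satisfies $\dot\zeta=-(1-K_i(y))$. So $y$ is left behind after a finite time, unless it lies on the ray $x_i+[0,\infty)e$.

A \emph{pass} is a slide from far out at one end of $\ell_i$ to far out at the other. On a given compact subset of $\R^d\setminus\ell_i$, a sufficiently long pass acts as the shear
\begin{equation}\label{eq:pass}
y\mapsto y+D(\rho(y))\,e,\qquad D(\rho)=\int_{\R}\frac{\phi}{1-\phi}\Big(\sqrt{\rho^2+\zeta^2}\Big)\,d\zeta .
\end{equation}
This is an analogue of Darwin's drift in a fluid \cite{Da}. By Assumption~\ref{ass}, we have $D\in C^2(0,\infty)$, $D'<0$ on $(0,1)$ and $D=0$ on $[1,\infty)$.

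\begin{lemma}\label{lem:release}
Let $q$ be standard and $y\notin\{x_1,\dots,x_n\}$. There are directions $e_i=\pm\nu_i$ with the following property. If the markers slide in turn to $x_i+Le_i$, then the images of $y$ and of any covector at $y$ are independent of $L$ for large $L$.
\end{lemma}
\begin{proof}
Choose $e_1$ so that $y$ is not on the ray $x_1+[0,\infty)e_1$. Then $y$ is left behind. Choose $e_2$ in the same way for the new position of $y$, and continue.
\end{proof}

We write covectors on $Q$ as
\[
\lambda(\delta q)=\sum_k(\alpha_k\cdot\delta\nu_k-\beta_k\cdot\delta x_k),\qquad \alpha_k\cdot\nu_k=0,
\]
and put $\lambda_k=(\alpha_k,\beta_k)$. Their transport obeys two rules.
\begin{itemize}
\item[(T1)] While a marker $i\ne k$ slides, nothing else depends on marker $k$. So $\lambda_k$ is transported by the map induced on marker $k$ alone. It is constant while $x_k\notin B_i$.
\item[(T2)] Suppose that $\lambda$ is conormal and that $B_k$ contains no other marker. Then $\lambda(\xi_k)=0$ reads $\beta_k\cdot\nu_k=0$. As long as this situation persists, a slide of marker $k$ by $t$ replaces $\lambda_k$ by $(\alpha_k+t\beta_k,\beta_k)$.
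\end{itemize}

\begin{lemma}\label{lem:link}
Let $\lambda$ be conormal at a standard configuration in which $i$ and $k$ are linked. Let $P_i$ be the orthogonal projection onto $\nu_i^\perp$. Then $\beta_k\cdot\nu_k=\beta_k\cdot\nu_i=0$ and
\begin{equation}\label{eq:link}
P_i(x_k+t\nu_k-x_i)\cdot(\alpha_k+t\beta_k)=0\quad\text{for all }t\in\R .
\end{equation}
\end{lemma}
\begin{proof}
Place marker $i$ far out at either end of its line. Slide marker $k$ a short way into $U_i$, to $x=x_k+t\nu_k$. By (T2) its covector becomes $(\alpha,\beta)=(\alpha_k+t\beta_k,\beta_k)$. Now let marker $i$ make a pass. Put $p=\nu_k$, $c=p\cdot\nu_i\neq0$ and $f=D\circ\rho$. By \eqref{eq:pass}, the pass acts on marker $k$ by
\[
(x,p)\mapsto(x',p')=\big(x\pm f(x)\nu_i,\;p\mp(p\cdot\nu_i)\nabla f(x)\big),
\]
and both signs are available. After the pass, $\xi_k$ is proportional to the variation $(p',0)$ of marker $k$. Its preimage is
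\[
\delta x=p'\mp(\nabla f\cdot p')\,\nu_i,\qquad \delta p=\pm c\,\nabla^2f\,p' .
\]
By (T1), we have $\alpha\cdot\delta p-\beta\cdot\delta x=0$. With $\eta(t)=\alpha\cdot\nabla\rho(x)$ and $\gamma=\beta\cdot\nu_i/c$, this becomes
\[
\pm c\,\frac{d}{dt}\big(\eta D'+\gamma D\big)-c^2D'\,(\eta D''+\gamma D')=0,
\]
where $D$ and its derivatives are evaluated at $\rho(x)$. Both terms must vanish. Hence $\eta D''+\gamma D'=0$, and then $\dot\eta=0$.

These identities hold while $\rho(x)$ ranges over an interval $(1-\delta,1)$. If the constant $\eta$ were nonzero, $D'$ would solve a linear differential equation with $D'(1)=0$, and would vanish on this interval. Thus $\eta=0$, and therefore $\gamma=0$. Finally, $\rho\eta$ is the left hand side of \eqref{eq:link}, which is a polynomial in $t$.
\end{proof}

\subsection{Orbits of standard configurations}
\begin{theorem}\label{thm:rank}
Let $q$ be standard.
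\begin{itemize}
\item[(i)] If $q$ is spanning, then $E_q=T_qQ$, except for $(n,d)=(2,3)$, where $E_q=\ker d\Lambda$.
\item[(ii)] The orbit $\Co(q)$ contains the image of $q$ under every rigid motion of $A(q)$.
\end{itemize}
\end{theorem}
\begin{proof}
Slides restrict to slides of the Euclidean space $A(q)$, with the same profile. The group of its rigid motions is connected, and it preserves $\Lambda$ and the set of standard configurations. So, for each $n$, (ii) follows from (i) applied in $A(q)$. We prove (i) by induction on $n$, for all $d$ at once. Let $\lambda$ be conormal at $q$.

\emph{The case $n=2$.} Here $d\le3$. By Lemma~\ref{lem:link}, each $\beta_k$ is orthogonal to $\nu_1$ and $\nu_2$. If $\beta_k=0$, then \eqref{eq:link}, $\alpha_k\cdot\nu_k=0$ and $\nu_1\cdot\nu_2\ne0$ show that $\alpha_k\perp W(q)$. Hence $\alpha_k=0$. This settles $d=2$.

For $d=3$ it shows that the possible values of $\lambda_k$ form a space of dimension at most one. The covector $d\Lambda$ is conormal, and near $q$
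\[
\nabla_{x_2}\Lambda=-\nabla_{x_1}\Lambda=\frac{\nu_1\times\nu_2}{\nu_1\cdot\nu_2}\ne0 .
\]
So $\lambda_k=\kappa_k(d\Lambda)_k$ for some numbers $\kappa_1,\kappa_2$. The same description holds at all nearby configurations.

Consider the infinitesimal translation of the whole configuration along $\nu_1$, and its infinitesimal rotation about $\ell_2$. The first lies in $E$ because $\beta_k\cdot\nu_1=0$. The second lies in $E$ because it moves only marker 1 and preserves $\Lambda$. Their bracket is the translation along $\pm\nu_1\times\nu_2$. By (O1) it is annihilated by $\lambda$, which gives $\kappa_1=\kappa_2$.

\emph{The case $n\ge3$.} Let $k$ be a leaf of a spanning tree of the link graph, and let $i$ be its neighbour. The other $n-1$ markers form a standard configuration. Denote its affine hull by $A'$ and its direction space by $W'$, so that $\dim W'\geq2$.

By induction, these markers can carry out any small rigid motion of $A'$. We slide marker $k$ out of reach beforehand and back afterwards. This changes neither marker $k$ nor $\lambda_k$. Hence \eqref{eq:link} remains true when $\ell_i$ is replaced by any nearby line in $A'$.

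Translating that line shows that $\alpha_k+t\beta_k$ is orthogonal to $W'\cap\nu_i^\perp$. Varying its direction shows that $\alpha_k$ and $\beta_k$ are orthogonal to $W'$. They are also orthogonal to $\nu_k$, and then by \eqref{eq:link} to $x_k-x_i$. Since $q$ is spanning, $\lambda_k=0$.

The argument applies to all configurations near $q$, so all variations of marker $k$ alone lie in $E$ there. By (O1), we can move $\ell_k$ to any nearby line in $\R^d$ and transport $\lambda$ as a conormal covector, without changing the other markers or their $\lambda_j$. The computation just made gives $\lambda_j=0$ for each marker $j$ linked to $k$. Continuing along the tree we obtain $\lambda=0$.
\end{proof}

\begin{corollary}\label{cor:orbits}
Two standard spanning configurations lie in the same orbit in each of the following cases:
\begin{itemize}
\item[(i)] $3\le n\le d$, and they have the same sign;
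\item[(ii)] $(n,d)=(2,3)$, both have $\nu_1\cdot\nu_2>0$, and they have the same value of $\Lambda$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:rank} it suffices to join the two tuples of oriented lines through spanning, pairwise nonparallel tuples with connected link graph. In case (ii) we must also keep $\Lambda$ fixed.

(i) Describe the lines by $x_1$ and the matrix \eqref{eq:matrix}, without normalising the directions. The matrices of rank $d$ with the given sign form a connected open set. Remove those in which two directions are linearly dependent, or in which two different pairs of directions are orthogonal. This is an algebraic set of codimension at least two, so the remainder is connected and dense.

After a small perturbation we can join our two tuples within the remainder. Shrink the whole path by a homothety, until all distances between lines are less than one. At each point of the shrunken path at most one link is missing, so the graph is connected. Shrinking the two end points destroys no links.

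(ii) Up to a rigid motion, the lines are determined by their signed distance $b\in(-1,1)$ and their angle $\theta\in(0,\pi/2)$. We have $\Lambda=b\tan\theta$, and the level curves of this function are connected.
\end{proof}

\subsection{Reduction to standard configurations}
\begin{lemma}\label{lem:reduce}
Suppose that $\ell_1\ne\ell_2$, and that $|x_k-x_1|<1$ and $\nu_k\cdot\nu_1\ne0$ for all $k$. Then $\Co(q)$ contains a standard configuration.
\end{lemma}
\begin{proof}
We show by induction on $k\ge2$ that slides of the first $k$ markers bring these $k$ markers into a standard configuration.

Let $k=2$. Slides of marker 1 preserve the conditions $x_2\in U_1$ and $\nu_1\cdot\nu_2\ne0$. Suppose first that $x_2\in\ell_1$, and slide marker 1 far away from $x_2$. By \eqref{eq:ode}, the nonzero component of the unnormalised normal of marker 2 orthogonal to $\nu_1$ is unchanged.

If $x_2\notin\ell_1$, marker 1 can leave in either direction. The two resulting states of marker 2 are related by \eqref{eq:pass}. As $D'\ne0$, at most one of them has its normal parallel to $\nu_1$. In both cases we obtain linked, nonparallel lines with marker 1 far out. Now slide marker 2 far out.

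Let $k\geq3$, and suppose that the first $k-1$ markers have been made standard. Their affine hull $A'$ has not changed, and all displacements so far have been parallel to it. Hence we still have $\dist(x_k,A')<1$, and $\nu_k$ is not orthogonal to $A'$. Both properties persist when we apply Lemma~\ref{lem:release} to the first $k-1$ markers and the point $x_k$.

At most one of the directions $e_i$ of that lemma is parallel to the new normal $\nu_k$. Choose $e_k=\pm\nu_k$ different from all of them. For large $L$, marker $k$ can slide arbitrarily far in the direction $e_k$ without affecting the first $k-1$ markers.

Choose a rigid motion of $A'$ after which $\ell_1$ passes through the orthogonal projection of $x_k$ onto $A'$. For a generic rotation about that point, $\nu_1\cdot\nu_k\ne0$ and no $\ell_i$ with $i<k$ is parallel to $\ell_k$. By Theorem~\ref{thm:rank}(ii), a move of the first $k-1$ markers realises this motion. We first slide marker $k$ out of reach of the move and out of the closures of the new tubes $U_i$. Then we perform the move, which links markers 1 and $k$. Finally we slide the first $k-1$ markers far out.
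\end{proof}

\section{Transformations generated by closed moves}
We now study the moves that bring the markers back to their initial state. In this section $2\le n\le d$, and $\Co$ is the orbit of a standard spanning configuration.

\subsection{Setting}
We fix a standard $q_*\in\Co$ such that
\begin{itemize}
\item the normals are linearly independent,
\item all pairs of markers are linked, and
\item no point lies in three of the tubes $U_i$.
\end{itemize}
For $n=2$ every standard element of $\Co$ will do. For $n\geq3$, take $n$ lines in a plane, no two parallel or orthogonal and no three concurrent. Dilate the arrangement until no point is within distance 2 of three lines. Then perturb it in $\R^d$ so that it is spanning and has independent directions. After a reflection, if necessary, it has the right sign, and Corollary~\ref{cor:orbits} applies.

By Theorem~\ref{thm:rank} and (O2) there is a radius $R$ with the following property:
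\begin{equation}\label{eq:R}
\begin{gathered}
\text{for every rigid motion $g$ near $\Id$ there is $F_g\in\Cm(q_*)$}\\
\text{with $F_gq_*=gq_*$ and $F_g(y)=y$ for $|y|\ge R$.}
\end{gathered}
\end{equation}

A \emph{state} is a pair $(q,y)$ with $y\notin\{x_1,\dots,x_n\}$. Slides and rigid motions act on states, and two states are \emph{equivalent} if a finite sequence of these operations joins them. Theorem~\ref{thm:orbit} applies to the equivalence classes. We write their conormal covectors as $(\lambda,\pi)$, where $\pi\in\R^d$ acts on $\delta y$. During slides, $\pi$ evolves like $p$ in \eqref{eq:ode}. Rule (T1) remains valid, and so does (T2) as long as $y\notin B_k$.

\subsection{No point is trapped}
\begin{lemma}\label{lem:two}
Consider a state in which $\ell_i$ and $\ell_k$ are not parallel, $|x_i-x_k|>1$, and all other markers lie outside $\overline{U_i}\cup\overline{U_k}$. If $y\in B_i\cap B_k$, then every conormal covector satisfies $\pi\cdot\nu_i=\pi\cdot\nu_k=0$.
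\end{lemma}
\begin{proof}
We slide only markers $i$ and $k$, keeping $|x_i-x_k|>1$, so that all lines stay fixed. Put $a_j=\pi\cdot\nu_j$ and $w=y-x_i$. The covector annihilates the slide of marker $k$, which means that $K_k(y)a_k=\beta_k\cdot\nu_k$. By (T1), $K_k(y)a_k$ is therefore constant while marker $i$ slides. Differentiating with \eqref{eq:ode} gives
\begin{equation}\label{eq:bracket}
K_i\,(\nabla K_k\cdot\nu_i)\,a_k=K_k\,(\nabla K_i\cdot\nu_k)\,a_i\quad\text{at }y .
\end{equation}

Suppose that $a_i\ne0$. A short slide of marker $k$ achieves $w\cdot\nu_k\ne0$, and then \eqref{eq:bracket} gives $a_k\ne0$. Slide marker $i$ in a direction in which $|x_i-x_k|$ increases. As $K_k(y)a_k$ is a nonzero constant, $y$ stays in $B_k$. So $y$ reaches $\partial B_i$. At that moment $a_i\ne0$ by \eqref{eq:ode}, and $w\cdot\nu_i\ne0$ because $y\in U_i$.

The unit sphere meets the plane $w+\operatorname{span}\{\nu_i,\nu_k\}$ in a circle, on which $w\cdot\nu_k$ has two zeros. A short slide of marker $k$, followed by a short slide of marker $i$, moves $w$ to a different nearby point of this circle. We may thus assume that $|w|=1$ and that $w\cdot\nu_k$, $a_i$ and $K_k(y)$ are nonzero.

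Slide marker $i$ back and divide \eqref{eq:bracket} by $K_i$. We find that $\phi'/\phi$ is bounded on an interval $(1-\delta,1)$, which contradicts $\phi(1)=0$. Hence $a_i=0$, and by symmetry $a_k=0$.
\end{proof}

We say that a state \emph{escapes} if it is equivalent to some $(q_*,y')$ with $|y'|>R$. For fixed $q$ this is an open condition on $y$. The next proof uses a normal at an extremal point of an invariant set, as in Bony's maximum principle \cite{Bo}.

\begin{lemma}\label{lem:escape}
Every state $(q,y)$ with $q\in\Co$ escapes.
\end{lemma}
\begin{proof}
Suppose not. We may assume that $q=q_*$. Take the directions $e_i$ from Lemma~\ref{lem:release}, and let $q_L$ be the configuration with positions $x_i+Le_i$. For $z$ in a bounded set and large $L$, the equivalence class of $(q_L,z)$ does not depend on $L$. Let $N$ be the set of those $z$ for which this class does not escape. It is closed and nonempty.

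If $|z|>R$ and $z$ has distance at least 1 from all rays $x_i+[0,\infty)e_i$, then $z\notin N$. Choose $\pi$ with
\begin{equation}\label{eq:pi}
\pi\cdot e_i=-1\quad\text{for all }i .
\end{equation}
Then $z\mapsto\pi\cdot z$ attains its maximum over $N$ at some point $y_0$. Fix a large $L$.

The projection of the class of $(q_L,y_0)$ to $Q$ has constant rank, since it commutes with slides and rigid motions. Its fibre through $(q_L,y_0)$ is thus a submanifold, which lies locally in $\{q_L\}\times N$. So $\pi$ annihilates all tangent vectors of the class that have the form $(0,\delta y)$. It therefore extends to a conormal covector $(\lambda,\pi)$.

We record a consequence of Lemma~\ref{lem:two}.
\begin{itemize}
\item[($*$)] Slides of two markers $i,k$ that keep all lines fixed cannot lead from $(q_L,y_0)$ to a state with $|x_i-x_k|>1$ and $y\in B_i\cap B_k$.
\end{itemize}
Indeed, the transported $\pi$ would be orthogonal to $\nu_i$ and $\nu_k$ there. By \eqref{eq:ode} it would have been constant all along, contrary to \eqref{eq:pi}.

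For $i\ne k$, parametrise $\ell_k$ as $c_{ik}(t)=c_{ik}(0)-te_k$, where $c_{ik}(0)$ is the point at which this curve enters $U_i$. Put
\[
\tau_{ik}=\inf\{t:|y_0-c_{ik}(t)|<1\},
\]
so that $\tau_{ik}=+\infty$ unless $y_0\in U_k$.

\emph{Step 1: there is an index $i$ with $\tau_{ik}>0$ for all $k\ne i$.}
Since $y_0$ lies in at most two tubes, there would otherwise be a pair with $\tau_{ik}\le0$ and $\tau_{ki}\le0$. Slide marker $k$ to $c_{ik}(\tau_{ik})$ and marker $i$ to $c_{ki}(\tau_{ki})$. Neither enters the tube of the other, and $y_0$ stays at rest.

We have $|x_i-x_k|\ge1$. Equality would make $x_i-x_k$ orthogonal to both lines, whose distance is less than 1. So $|x_i-x_k|>1$. The point $y_0$ lies on both spheres $\partial B_i$ and $\partial B_k$, and each sphere is about to cross it transversally. Advance both markers in turn by a small $\delta$. The point moves by $O(\delta^3)$ and ends up in both balls. This contradicts ($*$).

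\emph{Step 2: the effect of a pass.}
Fix $i$ as in Step 1. Let the pass of marker $i$ in the direction $-e_i$ carry $y_0$ to $y_1$. We claim that, for every $k\ne i$,
\begin{equation}\label{eq:clear}
|y_j-c_{ik}(t)|^2\ge1+t^2\quad\text{for $j=0,1$ and all small $t>0$.}
\end{equation}
The left hand side is a monic quadratic polynomial in $t$. So the only alternative is that it is less than 1 for all small $t>0$. For $j=0$ this is excluded by $\tau_{ik}>0$.

Suppose that it happens for $j=1$. Then $y_1\ne y_0$, so $y_0\in U_i$. Also $y_0\notin\ell_i$, since otherwise $y_1$ would be far out on $\ell_i$. Slide marker $k$ to $c_{ik}(0)\in\partial U_i$, which leaves $y_0$ at rest. Start the pass, and stop it a time $\delta$ before $y$ leaves $B_i$. Marker $k$ is not affected, and for some $c>0$ and all small $\delta$ we have
\[
|y-y_1|=O(\delta^3),\qquad |y-x_i|\le1-c\delta,\qquad |x_i-x_k|\ge1+c\delta^2 .
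\]
Now advance marker $k$ to $c_{ik}(\delta^{5/2})$. This keeps $y\in B_i$ and $|x_i-x_k|>1$. It also gives $y\in B_k$. This is clear if $|y_1-c_{ik}(0)|<1$. Otherwise the quadratic has value 1 and negative slope at $t=0$. Then $y_1$ lies at a depth of order $\delta^{5/2}$ inside $B_k$, while $y$ remains within $O(\delta^3)$ of $y_1$. This contradicts ($*$) and proves \eqref{eq:clear}.

\emph{Step 3: conclusion.}
Fix $k\ne i$ and repeat the proof of Lemma~\ref{lem:link} with the covector $(\lambda,\pi)$. According to the end of $\ell_i$ at which marker $i$ is placed, the point $y$ is at $y_0$ or at $y_1$.

To obtain the two signs in that proof, first slide marker $k$ to $c_{ik}(0)$, and then either perform or omit a preliminary pass. This pass does not affect marker $k$ or $\lambda_k$. Next advance marker $k$ to $c_{ik}(t)$ with $t>0$ small, and let marker $i$ pass to the other end. This displaces marker $k$ by $D(\rho)=o(t^2)$.

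By \eqref{eq:clear}, we have $y\notin B_k$ whenever marker $k$ slides, and also in the final state, where its slide direction is tested. The computation in Lemma~\ref{lem:link} is therefore unchanged and gives $\beta_k\cdot\nu_i=0$. Moreover $\beta_i\cdot\nu_i=0$ by (T2). Since $(\lambda,\pi)$ annihilates the translation along $\nu_i$, we get
\[
\pi\cdot\nu_i=\sum_{k=1}^n\beta_k\cdot\nu_i=0 .
\]
This contradicts \eqref{eq:pi}.
\end{proof}

\subsection{Localised vector fields}
Let $\Ch_q=\{F\in\overline\Cm(q):Fq=q\}$. By \eqref{eq:compose} this is a closed semigroup. Let $\Fg_q$ be the set of compactly supported $C^1$ vector fields whose flow lies in $\Ch_q$ for all real times. The following properties are familiar from the study of closed groups of diffeomorphisms; compare \cite{AS,JC}.

\begin{lemma}\label{lem:g}
\begin{itemize}
\item[(i)] Let $s\mapsto G_s\in\Ch_q$ be defined for small $|s|$. If $G_s=\Id+sX+o(s)$ in $C^1$ and $X$ has compact support, then $X\in\Fg_q$.
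\item[(ii)] The set $\Fg_q$ is a linear space. It is closed in the space of compactly supported fields with the $C^1$ norm.
\item[(iii)] If $F$ is a move from $q$ or a rigid motion, then $F_*\Fg_q=\Fg_{Fq}$.
\item[(iv)] If all markers have mutual distances greater than 1, then $[\Fv^1,\Fv^2]\in\Fg_q$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), the powers $(G_{t/m})^m$ form a consistent one-step scheme for the flow of $X$ and its variational equation. They converge to that flow in $C^1$. For (ii), apply (i) to the composition of two flows, and use the continuous dependence of a flow on its field. Item (iii) follows from $F\Ch_qF^{-1}=\Ch_{Fq}$, since $F$ is of class $C^2$.

For (iv), let $\Phi_s$ and $\Psi_t$ be short slides of markers 1 and 2. They do not affect any other marker, so $\Psi_t^{-1}\Phi_s^{-1}\Psi_t\Phi_s\in\Ch_q$. By (i), its derivative $\Fv^1-\Psi_t^*\Fv^1$ at $s=0$ lies in $\Fg_q$. Divide by $t$ and let $t\to0$. As $K$ is of class $C^2$, the quotients converge to $[\Fv^1,\Fv^2]$ in $C^1$.
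\end{proof}

Commutators of maps with barely overlapping supports are a classical source of small supports in transformation groups; see for instance \cite{Ep}. Here they yield an approximate identity.

\begin{theorem}\label{thm:local}
For every $q\in\Co$, the space $\Fg_q$ contains all $C^1$ vector fields with compact support in $\R^d\setminus\{x_1,\dots,x_n\}$.
\end{theorem}
\begin{proof}
Say that a vector $e$ is \emph{concentrated} at the state $(q,y)$ if there are $X_m\in\Fg_q$ whose supports shrink to $y$ and for which
\[
\sup_m\|X_m\|_{L^1}<\infty,\qquad \int X_m\,dz\to e .
\]
Let $F$ be a move or a rigid motion. By Lemma~\ref{lem:g}(iii) and a change of variables, the vector $\det(\partial F(y))\,\partial F(y)e$ is then concentrated at $(Fq,F(y))$.

\emph{Step 1: a nonzero concentrated vector.}
In the plane $\ell_1\times\ell_2$ determined by $q_*$, the condition $|x_1-x_2|>1$ describes the exterior of an ellipse. Slides move the two markers freely within this connected set. So we can reach a position with $|x_1-x_2|=2$ and $(x_1-x_2)\cdot\nu_j\ne0$ for $j=1,2$. Slide marker 1 by a further small amount $s$, so that the distance decreases. The field
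\[
Z_s=[\Fv^1,\Fv^2]=K_1(\nabla K_2\cdot\nu_1)\,\nu_2-K_2(\nabla K_1\cdot\nu_2)\,\nu_1
\]
is supported in the closure of the lens $B_1\cap B_2$, which shrinks to a point as $s\to0$. On the lens, each of the two coefficients is nonzero and has constant sign. Since $\nu_1$ and $\nu_2$ are independent, $|\int Z_s|\ge c\|Z_s\|_{L^1}>0$ with $c$ independent of $s$.

Normalise $Z_s$ in $L^1$ and pull it back by the last slide, which tends to $\Id$ in $C^1$. Along a subsequence we obtain a nonzero concentrated vector. By Lemma~\ref{lem:escape}, some $e\ne0$ is then concentrated at a state $(q_*,y')$ with $|y'|>R$.

\emph{Step 2: far from the markers.}
Let $X\in\Fg_{q_*}$, and let $g$ be a rigid motion as in \eqref{eq:R} such that $g_*X$ is supported in $\{|y|>R\}$. Then
\begin{equation}\label{eq:shift}
g_*X=(F_g^{-1})_*g_*X\in\Fg_{q_*}.
\end{equation}
Let $|y|>R$ and let $O$ be a rotation. There is a path of rigid motions from $\Id$ that keeps the image of $y'$ in $\{|\cdot|>R\}$, ends with linear part $O$, and takes $y'$ to $y$. Apply \eqref{eq:shift} along a fine subdivision of the path. It follows that $Oe$ is concentrated at $(q_*,y)$, by a sequence $X_m$, say.

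By \eqref{eq:shift} there is $r>0$ such that $X_m(\cdot-w)\in\Fg_{q_*}$ for $|w|<r$ and all large $m$. Let $f$ be a smooth function with compact support in the ball of radius $r$ about $y$. By Lemma~\ref{lem:g}(ii), the space $\Fg_{q_*}$ contains
\[
\int f(y+w)\,X_m(\cdot-w)\,dw=\int f(\cdot+y-z)\,X_m(z)\,dz .
\]
These fields converge to $f\,Oe$ in $C^1$, and the vectors $Oe$ span $\R^d$. So $\Fg_{q_*}$ contains all $C^1$ fields supported in some neighbourhood of $y$.

\emph{Step 3: all other points.}
The property just obtained for the state $(q_*,y)$ passes to equivalent states by Lemma~\ref{lem:g}(iii). By Lemma~\ref{lem:escape} it holds for all states over $\Co$. A partition of unity finishes the proof.
\end{proof}

\section{Density of the reachable shapes}
It remains to deal with the neighbourhoods of the markers, and to place the markers on the target boundary.

\subsection{Auxiliary results}
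\begin{definition}
A \emph{patch} is a nonempty, connected, relatively open set $\Sigma\subset\partial\omega$ such that $|x-x'|<1$ and $\nu(x)\cdot\nu(x')>0$ for all $x,x'\in\Sigma$.
\end{definition}

Every boundary point lies in a patch. Let $\mathcal S_q=\{H\in\Cf_c:Hq=q\}$, and let $\mathcal S_q^0$ be the path component of $\Id$ in this group.

\begin{lemma}\label{lem:stab}
Let $q$ consist of $n\le d$ points of $\partial\omega$ and their outward normals, and suppose that $\Co(q)$ contains a standard spanning configuration. For every $H\in\mathcal S_q^0$ there is $\tilde H\in\Ch_q$ with $\tilde H(\omega)=H(\omega)$.
\end{lemma}
\begin{proof}
Let $H_t$ be a path in $\mathcal S_q$ from $\Id$ to $H$. The matrices $\partial H_t(x_i)$ preserve the tangent half space of $\omega$ at $x_i$. We first construct a path $S_t\in\Cg_\omega\cap\Cf_c$ from $\Id$ with $S_t(x_i)=x_i$ and $\partial S_t(x_i)=\partial H_t(x_i)$.

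Work in a $C^1$ chart centred at $x_i$ in which $\omega$ is a half space, and let $\chi$ be a cut-off function equal to 1 near the origin. If a matrix $M$ preserves the half space and is close to the identity, then $y\mapsto y+\chi(y)(My-y)$ is a diffeomorphism that preserves the half space. Composing such maps along a subdivision of $[0,1]$ gives $S_t$.

The maps $H_tS_t^{-1}$ agree with $\Id$ to first order at every $x_i$. Subdividing again, we write $\tilde H=H_1S_1^{-1}$ as a product of maps $\Id+f$ with $\|f\|_{C^1}<1/2$, $f(x_i)=0$ and $\partial f(x_i)=0$. Such an $f$ is a $C^1$ limit of smooth fields $\tilde f$ with compact support away from the $x_i$.

The isotopy $\Id+t\tilde f$ is generated by a smooth time dependent field, again supported away from the $x_i$. By freezing this field on short time intervals, we approximate $\Id+\tilde f$ by products of flows covered by Theorem~\ref{thm:local}. Hence $\tilde H\in\Ch_q$.
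\end{proof}

Given a point $z$ and a unit vector $\nu$, a \emph{$\delta$-cluster} at $(z,\nu)$ is a configuration with
\[
x_i\in z+\nu^\perp,\qquad |x_i-z|<\delta,\qquad|\nu_i-\nu|<\delta\qquad\text{for all }i.
\]

\begin{lemma}\label{lem:cluster}
\begin{itemize}
\item[(i)] If $2n-1\ge d$, there are spanning $\delta$-clusters of either sign, for every $(z,\nu)$ and every $\delta>0$.
\item[(ii)] Let $d\ge3$ and $n\le d$. Let $q$ be spanning, satisfy the hypotheses of Lemma~\ref{lem:reduce}, and have $\nu_1\cdot\nu_2>0$. Then $\Co(q)$ contains $\delta$-clusters for every $(z,\nu)$ and every $\delta>0$.
\item[(iii)] Let $\Omega$ be a bounded $C^1$ domain, $z\in\partial\Omega$ and $\eta>0$. If $\delta$ is small, then for every $\delta$-cluster at $(z,\nu(z))$ there is $P\in\Cf_c^0$ with $\|P-\Id\|_{C^1}<\eta$ and the following property. The cluster consists of points and outward normals of a patch of $\partial P(\Omega)$ that contains $P(z)$.
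\end{itemize}
\end{lemma}
\begin{proof}
(i) The lines of the $\delta$-clusters form an open set of $n$-tuples of lines, and a generic tuple is spanning. A reflection that fixes $z$ and $\nu$ changes the sign.

(ii) For small $\delta$, every $\delta$-cluster satisfies the hypotheses of Lemma~\ref{lem:reduce}. For $n\ge3$ the claim now follows from (i), Lemma~\ref{lem:invariants} and Corollary~\ref{cor:orbits}(i).

For $n=2$ we have $d=3$, and we must match the value of $\Lambda$ in order to apply Corollary~\ref{cor:orbits}(ii). In coordinates with $z=0$ and $\nu=(0,0,1)$, take
\[
x_1=0,\quad x_2=(r,0,0),\quad\nu_1=\nu,\quad\nu_2=(0,-\sin\theta,\cos\theta).
\]
Then $\Lambda=r\tan\theta/(1-\phi(r))$. Since $1-\phi(r)=O(r^2)$, any prescribed value is attained with $r$ and $\theta$ arbitrarily small.

(iii) Near $z=0$, write the boundary as a graph $y_d=u(y')$ with $u(0)=0$ and $\nabla u(0)=0$. The map $(y',y_d)\mapsto(y',y_d-\chi(y/r)u(y'))$ flattens the boundary near $z$, and it tends to $\Id$ in $C^1$ as $r\to0$. Fix a small $r$.

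For small $\delta$ the points $x_i$ lie in the flat part. Let $O_i$ be rotations, within $O(\delta)$ of the identity, that take $\nu(z)$ to $\nu_i$. Compose with the maps
\[
y\mapsto y+\chi\big((y-x_i)/r'\big)\big(O_i(y-x_i)-(y-x_i)\big),
\]
where $r'<\delta$ is so small that their supports are disjoint. Their $C^1$ distance from $\Id$ is $O(\delta)$, uniformly in $r'$.
\end{proof}

\subsection{The density theorem}
\begin{theorem}\label{thm:main}
Let $\omega\subset\R^d$, $d\ge2$, be a bounded $C^1$ domain, let $\mathcal X\subset\partial\omega$ be finite, and let $\epsilon\in(0,1)$. Let the kernel satisfy Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] If the normal lines through the points of $\mathcal X$ lie in a common hyperplane, then $\Cr_\epsilon(\omega,\mathcal X)$ is not dense in $\Cz(\omega)$.
\item[(ii)] Suppose that, for some patch $\Sigma$, the normal lines through the points of $\mathcal X\cap\Sigma$ do not lie in a common hyperplane. Then $\Cr_\epsilon(\omega,\mathcal X)$ is dense in $\Cz(\omega)$ for the Courant metric.
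\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $e$ be a unit normal of the hyperplane. By Lemma~\ref{lem:invariants}(i), the continuous function $\Omega\mapsto\sup_{y\in\Omega}y\cdot e$ is constant on the reachable shapes. It takes a different value at $\omega+e\in\Cz(\omega)$.

(ii) Select points of $\mathcal X\cap\Sigma$ one at a time, each enlarging the affine hull of the normal lines. This gives a spanning configuration $q$ with $2\le n\le d$, and Lemma~\ref{lem:reduce} applies to it. The remaining control points will not be used.

Let $\Omega=G(\omega)$ with $G\in\Cf$. We may assume that $G\in\Cf_c^0$. Indeed, $G$ preserves orientation because $G-\Id$ is bounded. The diffeomorphisms $y\mapsto tG(0)+(G(ty)-G(0))/t$ join $G$ to the linear map $\partial G(0)$, which is joined to $\Id$ by invertible linear maps. This path is continuous in $C^1$ on compact sets. Subdivide it, and cut off each small increment outside a large ball. The product lies in $\Cf_c^0$ and agrees with $G$ on $\overline\omega$.

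After an arbitrarily small change of $\Omega$, and a suitable choice of $G$, we shall find
\begin{equation}\label{eq:goal}
F\in\Cm(q)\quad\text{with}\quad F^{-1}G\in\mathcal S_q^0 .
\end{equation}
Lemma~\ref{lem:stab} then gives $\Omega=F\tilde H(\omega)$ with $F\tilde H\in\overline\Cm(q)$, and Lemma~\ref{lem:euler} completes the proof.

\emph{The case $d\ge3$.} Apply Lemma~\ref{lem:cluster}(ii) and (iii) at a point of $G(\Sigma)$. After a small change of $G$, some $q'\in\Co(q)$ consists of points and outward normals of the component of $\partial\Omega$ that contains $G(\Sigma)$.

This component is a connected manifold of dimension at least two. So we can push the points $G(x_i)$ to the points of $q'$ by isotopies that are supported in boundary charts and preserve $\Omega$. We may thus assume that $Gq=q'$. Choose $F\in\Cm(q)$ with $Fq=q'$. Then $F^{-1}G\in\mathcal S_q\cap\Cf_c^0$.

The map $\Cf_c\to Q$, $H\mapsto Hq$, has continuous local sections, obtained by cutting off small affine maps near the markers. It is therefore a fibre bundle with fibre $\mathcal S_q$. For $d\ge3$ the base $Q$ is simply connected, since $S^{d-1}$ is simply connected and collisions have codimension $d$. Homotopy lifting gives $\mathcal S_q\cap\Cf_c^0=\mathcal S_q^0$, and \eqref{eq:goal} follows.

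\emph{The case $d=2$.} Now $n=2$ and $\Sigma$ is an arc. Let $Q'$ be the set of configurations with $|x_1-x_2|<1$, $\nu_1\cdot\nu_2>0$ and $\ell_1\ne\ell_2$. By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:rank}, every element of $Q'$ has an open orbit.

Any two points of $\Sigma$ give an element of $Q'$. For if $x_2\in\ell_1$, then Rolle's theorem yields a point between them whose normal is orthogonal to $\nu_1$.

Take a path from $\Id$ to $G$ in $\Cf_c$. Precede it by an isotopy in $\Cg_\omega\cap\Cf_c$ that fixes $x_1$ and pushes $x_2$ along $\Sigma$ very close to $x_1$. By compactness, along the subsequent path the two points stay close, their normals stay almost equal, and their chord stays almost tangent to the boundary. We obtain a path $G_t$ with $G_0=\Id$, $G_1(\omega)=\Omega$ and $G_tq\in Q'$ for all $t$.

Apply (O2) along a subdivision of $[0,1]$. This gives a continuous path $F_t\in\Cm(q)$ with $F_0=\Id$ and $F_tq=G_tq$. Then $F_t^{-1}G_t$ is a path in $\mathcal S_q$, so \eqref{eq:goal} holds for $F_1$ and $G_1$.
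\end{proof}

\subsection{Consequences}
Let $n(\omega)$ be the least cardinality of a set $\mathcal X\subset\partial\omega$ for which $\Cr_\epsilon(\omega,\mathcal X)$ is dense in $\Cz(\omega)$.

\begin{corollary}\label{cor:number}
Every bounded $C^1$ domain $\omega\subset\R^d$ satisfies
\[
\lfloor d/2\rfloor+1\le n(\omega)\le d .
\]
The lower bound is attained on an open and dense subset of $\Cz(\omega)$. The upper bound is attained by balls. In particular $n(\omega)=2$ for every planar domain.
\end{corollary}
\begin{proof}
The affine hull of $n$ lines has dimension at most $2n-1$. If the lines pass through one point, as they do for a ball, it has dimension at most $n$. Theorem~\ref{thm:main}(i) gives the corresponding lower bounds.

The normal lines of a patch cannot all lie in a hyperplane. Otherwise the patch would be an open subset of that hyperplane, and its normal lines would be orthogonal to it. So at most $d$ of these lines already span $\R^d$, and Theorem~\ref{thm:main}(ii) gives $n(\omega)\le d$.

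By Lemma~\ref{lem:cluster}(i) and (iii), the shapes that carry a spanning configuration of $\lfloor d/2\rfloor+1$ points in one patch are dense in $\Cz(\omega)$. After shrinking the patch slightly, we see that this property is stable under $C^1$ small transformations.
\end{proof}

\begin{corollary}\label{cor:opt}
Assume the hypothesis of Theorem~\ref{thm:main}(ii), and let $J:\Cz(\omega)\to\R$ be continuous.
\begin{itemize}
\item[(i)] The infimum of $J$ over $\Cr_\epsilon(\omega,\mathcal X)$ equals its infimum over $\Cz(\omega)$.
\item[(ii)] Let $\Omega_*\in\Cz(\omega)$ satisfy $J(\Omega_*)\le J(\Omega)$ for all reachable $\Omega$ near $\Omega_*$. Then $\Omega_*$ is a local minimiser in $\Cz(\omega)$. If $J$ is shape differentiable there, then $DJ(\Omega_*)$ vanishes in every direction.
\end{itemize}
\end{corollary}
\begin{proof}
An inequality for a continuous function on an open set follows from the same inequality on a dense subset.
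\end{proof}

The limit $\Omega_*$ of the Newton iteration in \cite[Theorem 4.2]{St} satisfies the $n$ equations $DJ(\Omega_*)(\Fv^i)=0$. Superlinear convergence is obtained there under the additional hypothesis that $DJ(\Omega_*)$ vanishes altogether. In the setting of Corollary~\ref{cor:opt}, a limit that violates this hypothesis is not even locally optimal for its own discretisation. The same control points reach better shapes arbitrarily close to it.

\subsection*{Conclusion}
Transported approximate normal functions restrict the direction of each step. For neighbouring control points whose normal lines span $\R^d$, they do not restrict the closure of the set of shapes that can be produced. The error left by a discrete Newton method is then due to stopping when $n$ directional derivatives vanish.

The steps in our proof are chosen freely and are not Newton steps. We give no bound on their number, and it would be interesting to know how it grows with the accuracy. The proof uses the compact support of the kernel throughout, so it does not decide the corresponding question for the Gaussian kernel.

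\begin{thebibliography}{99}
\bibitem{AC} A.~A. Agrachev and M.~Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2503--2509.
\bibitem{AS} A.~Agrachev and A.~Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.} 28 (2022).
\bibitem{A} S.~Arguill\`ere. The general setting for shape analysis. arXiv:1504.01767.
\bibitem{AT} S.~Arguill\`ere and E.~Tr\'elat. Sub-Riemannian structures on groups of diffeomorphisms. arXiv:1409.8378.
\bibitem{Bo} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} 19 (1969), 277--304.
\bibitem{Da} C.~Darwin. Note on hydrodynamics. \emph{Proc. Cambridge Philos. Soc.} 49 (1953), 342--354.
\bibitem{DZ} M.~C. Delfour and J.-P. Zol\'esio. \emph{Shapes and Geometries}. Second edition, SIAM, 2011.
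\bibitem{DT} D.~DeTurck. Rotations, shears, and two-generation on spheres. arXiv:2610.27507.
\bibitem{Ep} D.~B.~A. Epstein. The simplicity of certain groups of homeomorphisms. \emph{Compositio Math.} 22 (1970), 165--173.
\bibitem{GDT} B.~Gris, S.~Durrleman and A.~Trouv\'e. A sub-Riemannian modular framework for diffeomorphism-based analysis of shape ensembles. \emph{SIAM J. Imaging Sci.} 11 (2018).
\bibitem{GV} E.~Grong and S.~Vega-Molino. Controllability on landmark manifolds for shapes and neural ODEs. arXiv:2403.08090.
\bibitem{JC} Y.~Jiang and X.~Chen. Algebraic vector fields on compact homogeneous spaces are 2-generated. arXiv:2611.22265.
\bibitem{PS} A.~Paganini and K.~Sturm. Weakly-normal basis vector fields in RKHS with an application to shape Newton methods. arXiv:1705.08463.
\bibitem{Ste} P.~Stefan. Accessible sets, orbits, and foliations with singularities. \emph{Proc. London Math. Soc.} (3) 29 (1974), 699--713.
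\bibitem{St} K.~Sturm. Convergence of Newton's method in shape optimisation via approximate normal functions. arXiv:1608.02699.
\bibitem{Su} H.~J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.
\bibitem{Y} L.~Younes. Constrained diffeomorphic shape evolution. \emph{Found. Comput. Math.} 12 (2012), 295--325.
\end{thebibliography}
\end{document}
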